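\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X^n}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\mathbf s}
\newcommand{\bq}{\mathbf q}

\begin{document}
\begin{frontmatter}

\title{What does pointwise dissipation certify?\\
Sharp transient and gain estimates for linear time-delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Lyapunov-Krasovskii functional (LKF) that dissipates in terms of itself yields an input-to-state stability (ISS) estimate computable from its comparison functions alone. We ask how much of this survives when the dissipation is only pointwise. For linear time-invariant delay systems and continuous LKFs with quadratic comparison functions, we obtain an explicit decay rate that does not depend on the system. The settling time is $O(\ln L)$, where $L$ is the Lipschitz constant of the vector field. With $m$ discrete delays bounded away from zero, it is also $O(m+\ln n)$ in dimension $n$, however large the coefficients are. The ISS gain is $O(\sqrt{\ln n})$, whatever the vector field. If the ratio of the sandwich bounds exceeds $2$, the orders $\ln L$, $m$ and $\sqrt{\ln n}$ are all attained, the first two by scalar equations. For nonlinear monotone systems, we show that a pointwise LKF in dissipative form implies ISS, with an estimate that in given dimensions does not depend on the vector field.
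\end{abstract}

\begin{keyword}
Time-delay systems, input-to-state stability, Lyapunov-Krasovskii functionals, pointwise dissipation.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Input-to-state stability (ISS) \cite{Son89} bounds the state of a system by a decaying transient plus a gain on the input. For time-delay systems, it is usually proved with a Lyapunov-Krasovskii functional (LKF) \cite{PeJ06,CKP23}. When the LKF dissipates in terms of itself, the transient and the gain follow from a scalar differential inequality. They depend only on the comparison functions attached to the LKF, and are therefore shared by all systems with the same comparison functions.

It is often easier to obtain a \emph{pointwise} dissipation, which involves only the current value of the solution. This suffices for asymptotic stability \cite{Kra63,HaV93}, and it was conjectured in \cite{CPM17} to suffice for ISS. De Iuliis and Pepe \cite{DP26} have presented a counterexample. On the positive side, Mironchenko, Wirth, Chaillet and Brivadis \cite{MWCB26} proved that ISS does hold if the same LKF also establishes uniform global stability (UGS).

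The proof in \cite{MWCB26} treats the two parts of the estimate differently. The gain is built from the comparison functions, including the one in the UGS hypothesis. The convergence time also involves a bound on the vector field, and grows linearly with it. This is why the extension of Krasovskii's theorem in \cite[Section 6]{MWCB26} is only semiglobal in the inputs. It raises a question that does not seem to have been studied:

\begin{quote}
\emph{Which part of the ISS estimate is determined by the comparison functions of a pointwise LKF, and how much must be known about the system to determine the rest?}
\end{quote}

The question matters whenever one estimate has to cover a family of systems, as with high gains, singular perturbations or networks of growing size. It is nontrivial already for linear time-invariant systems, although each of them is ISS as soon as it has a pointwise LKF.

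We answer it for these systems, with quadratic comparison functions and an arbitrary continuous LKF. The comparison functions and the maximal delay determine an exponential decay rate. The decay may start late, but only by a time of order $\ln L$, where $L$ is the Lipschitz constant of the vector field. For $m$ discrete delays bounded away from zero and a fixed dimension $n$, this improves to $\min\{m,\ln L\}$. The gain is at most of order $\sqrt{\ln n}$, with no UGS hypothesis and no bound on the vector field. If the ratio of the sandwich bounds exceeds $2$, none of these three orders can be improved.

The obstacle to uniform estimates is a train of narrow peaks, which pointwise dissipation hardly sees. In a linear time-invariant system, time shifts of such a train can be added to form a wide pulse, which does dissipate. The logarithms measure how long cancellations can defeat this argument. In a monotone system, maxima replace sums and nothing cancels. This gives a nonlinear class for which the conjecture of \cite{CPM17} holds.

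Section~\ref{sec:main} states the main results. Section~\ref{sec:discussion} relates them to earlier work and presents an example. Section~\ref{sec:energy} establishes a uniform decay of the energy of solutions. The upper bounds are proved in Section~\ref{sec:upper} and their sharpness in Section~\ref{sec:lower}. Section~\ref{sec:ext} treats general comparison functions and monotone systems.

\medskip
\emph{Notation.} We write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$ and $\ln^+=\max\{\ln,0\}$. The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$, and the Frobenius norm by $|\cdot|_F$. The maximal delay $\theta>0$ is fixed, and $\X:=C([-\theta,0],\R^n)$ carries the norm $\|\phi\|:=\max_s|\phi(s)|$. Inputs are measurable and locally essentially bounded, and $\|u\|$ is the essential supremum of $|u|$. The classes $\Kinf$ and $\KL$ are the usual ones \cite{CKP23}. We set $\hat g(\omega):=\int_\R g(r)e^{-i\omega r}dr$. For a polynomial $P$, $\|P\|_1$ is the sum of the moduli of its coefficients and $\|P\|_\infty:=\max_{|z|=1}|P(z)|$.

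\section{Preliminaries and main results}\label{sec:main}

\subsection{Linear time-delay systems}

We study the systems
\begin{equation}\label{eq:sys}
\dot x(t)=Ax_t+Bu(t),
\end{equation}
where $x_t(s):=x(t+s)$ for $s\in[-\theta,0]$, the map $A:\X\to\R^n$ is linear and bounded, and $B\in\R^{n\times p}$. The operator norm $\|A\|$ is the Lipschitz constant of the vector field with respect to the state. The solution with initial state $\phi$ is $x(\cdot,\phi,u)$, and its history is $x_t(\phi,u)$. Given $h\in(0,\theta)$ and $m\in\N$, we say that \eqref{eq:sys} has \emph{$m$ discrete delays in $[h,\theta]$} if
\begin{equation}\label{eq:discrete}
A\phi=A_0\phi(0)+\sum_{j=1}^mA_j\phi(-h_j),\qquad h_j\in[h,\theta],
\end{equation}
where some of the matrices may vanish.

Let $X$ be the fundamental matrix, with $X(0)=I$ and $X(t)=0$ for $t<0$. It is continuous on $[0,\infty)$, the columns of $X(\theta+\cdot)$ are unforced solutions, and \cite{HaV93}
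\begin{equation}\label{eq:voc}
x(t,\phi,u)=x(t,\phi,0)+\int_0^tX(t-s)Bu(s)\,ds.
\end{equation}
In the case \eqref{eq:discrete}, we also have
\begin{equation}\label{eq:cauchy}
x(t,\phi,0)=X(t)\phi(0)+\sum_{j=1}^m\int_{-h_j}^0X(t-s-h_j)A_j\phi(s)\,ds,\qquad t\ge0.
\end{equation}

\subsection{Definitions}

For $V:\X\to[0,\infty)$, let $\dot V_u(\phi):=\limsup_{t\to0^+}\big(V(x_t(\phi,u))-V(\phi)\big)/t$.

\begin{definition}[Certificate]\label{def:cert}
Let $b\ge1$ and $c>0$. A continuous $V:\X\to[0,\infty)$ is a \emph{$(b,c)$-certificate} for \eqref{eq:sys} if, for all $\phi\in\X$ and all inputs $u$,
\begin{equation}\label{eq:cert}
|\phi(0)|^2\le V(\phi)\le b\|\phi\|^2,\qquad \dot V_u(\phi)\le-c|\phi(0)|^2+\|u\|^2 .
\end{equation}
\end{definition}

In the terminology of \cite{MWCB26}, this is an ISS LKF in pointwise dissipative form with quadratic comparison functions. Two of the four constants have been set to $1$ by scaling $V$ and $u$. The functional itself need not be quadratic or differentiable.

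\begin{definition}[Settling time and gain]
The \emph{settling time} and the \emph{gain} of \eqref{eq:sys} are
\begin{align*}
T&:=\inf\big\{\tau\ge0:\ \|x_t(\phi,0)\|\le\tfrac12\|\phi\|\ \text{ for all }t\ge\tau,\ \phi\in\X\big\},\\
G&:=\sup\big\{|x(t,0,u)|:\ t\ge0,\ \|u\|\le1\big\}.
\end{align*}
\end{definition}

The existence of a certificate can be read off the solutions. The sufficiency below is Willems' construction of the available storage \cite{Wil72}.

\begin{proposition}[Integral form]\label{prop:int}
System \eqref{eq:sys} has a $(b,c)$-certificate if and only if every solution $x=x(\cdot,\phi,u)$ satisfies
\begin{equation}\label{eq:int}
|x(t)|^2+c\int_0^t|x|^2\le b\|\phi\|^2+\int_0^t|u|^2\qquad\forall t\ge0.
\end{equation}
The certificate can then be chosen convex and Lipschitz on bounded sets.
\end{proposition}

\begin{proof}
Let $V$ be a certificate, and let $u$ be piecewise constant and right-continuous. The upper right Dini derivative of the continuous function $t\mapsto V(x_t)$ depends only on the values of $u$ just after $t$. It is thus at most $-c|x(t)|^2+|u(t)|^2$, and integration gives \eqref{eq:int}. General inputs follow from \eqref{eq:voc} by approximation in $L^2(0,t)$.

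Conversely, assume \eqref{eq:int} and set
\[
V(\phi):=\sup_{t\ge0,\ u}\Big(|x(t,\phi,u)|^2+\int_0^t\big(c|x(s,\phi,u)|^2-|u(s)|^2\big)ds\Big).
\]
The sandwich bounds follow from the choice $t=0$ and from \eqref{eq:int}. As a supremum of convex functions, $V$ is convex. Being bounded on bounded sets, it is Lipschitz on them. Concatenating inputs gives $V(x_t)-V(\phi)\le\int_0^t(|u|^2-c|x|^2)$, hence the dissipation inequality.
\end{proof}

\subsection{Main results}

Throughout, $\lambda>0$ is the unique solution of
\begin{equation}\label{eq:lambda}
\lambda e^{\lambda\theta}=\frac2\pi\,\frac cb .
\end{equation}

\begin{theorem}[Certified estimates]\label{thm:upper}
Assume that \eqref{eq:sys} has a $(b,c)$-certificate. Then the following hold for all $\phi\in\X$.
\begin{enumerate}[label=(\roman*)]
\item For all $t\ge0$,
\[
\int_t^\infty|x(s,\phi,0)|^2ds\le\lambda^{-1}e^{-\lambda t}\|\phi\|^2 .
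\]
\item If $\|A\|\le L$, then for all $t\ge\theta$,
\[
|x(t,\phi,0)|^2\le\min\Big\{b,\ \frac{3L}\lambda e^{-\lambda(t-\theta)}\Big\}\|\phi\|^2 .
\]
In particular, $T\le2\theta+\lambda^{-1}\ln^+(12L/\lambda)$.
\item If the system has $m$ discrete delays in $[h,\theta]$, then for all $t\ge0$,
\[
|x(t,\phi,0)|\le n\,C^me^{-\lambda t/4}\|\phi\|,
\]
where $C>1$ depends only on $b,c,h,\theta$. In particular, $T\le\theta+4\lambda^{-1}(\ln(2n)+m\ln C)$.
\item The gain satisfies
\[
G\le\sqrt{\theta+\frac{\ln n}\lambda}+\frac2{\sqrt\lambda}.
\]
\end{enumerate}
\end{theorem}

Since $|x(t,\phi,u)|\le|x(t,\phi,0)|+G\|u\|$, these are ISS estimates. Our second result shows that their dependence on the system is not an artifact of the proof. Among the systems of dimension $n$ that have a $(b,c)$-certificate, with any number of inputs, let
\begin{itemize}
\item $T^*(n,L)$ be the supremum of $T$ over those with $\|A\|\le L$;
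\item $T^*(n,L,m)$ be the supremum of $T$ over those with $\|A\|\le L$ and $m$ discrete delays in $[h,\theta]$;
\item $G^*(n)$ be the supremum of $G$ over all of them.
\end{itemize}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $b>2$, $c>0$ and $h\in(0,\theta)$.
\begin{enumerate}[label=(\roman*)]
\item For every $n\in\N$,
\[
\frac1{34}\le\liminf_{L\to\infty}\frac{\lambda\,T^*(n,L)}{\ln L}\le\limsup_{L\to\infty}\frac{\lambda\,T^*(n,L)}{\ln L}\le1 .
\]
Moreover, for fixed $b$ and $\theta$, the lower limit tends to $1$ as $c\to\infty$.
\item For every $n\in\N$ there are $C_1,C_2>0$ such that, for all large $m$ and all large $L$, including $L=\infty$,
\[
C_1\min\{m,\ln L\}\le T^*(n,L,m)\le C_2\min\{m,\ln L\}.
\]
\item There are $C_3,C_4>0$ such that, for all large $n$,
\[
C_3\sqrt{\ln n}\le G^*(n)\le C_4\sqrt{\ln n}.
\]
\end{enumerate}
The constants $C_1,\dots,C_4$ may depend on $b,c,h,\theta$.
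\end{theorem}

\begin{remark}[$V$-ISS]
A certificate satisfies $V(x_t)\le V(\phi)+t\|u\|^2$, and hence $\|x_\theta\|^2\le V(\phi)+\theta\|u\|^2$. Applying Theorem~\ref{thm:upper} from time $\theta$ on and using $V\le b\|\cdot\|^2$, we get $V$-ISS estimates in the sense of \cite{MWCB26}, with the same dependence on $L$, $m$ and $n$.
\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Relations to existing results}

The natural benchmark is the LKF-wise inequality $\dot V_u\le-\frac cbV+\|u\|^2$. It gives
$|x(t)|^2\le be^{-ct/b}\|\phi\|^2+\frac bc\|u\|^2$
for any system. By \eqref{eq:lambda}, pointwise dissipation retains a fraction of this rate that tends to $2/\pi$ as $c\theta/b\to0$.

For $u\equiv0$, a certificate satisfies the hypotheses of the main theorem of \cite{MWCB26}. The convergence time computed in \cite[Section 5]{MWCB26} is then of order $L$. The estimates obtained under growth conditions \cite{CPM17,CKPW23,Loko24} involve the growth of the vector field, or need a stronger upper bound on $V$. Datko's theorem \cite{Dat72} requires a bound on $\int_0^\infty\|x_t\|^2dt$, and the direct passage from $\int_0^\infty|x(t)|^2dt$ to this quantity costs a factor of order $L$. For linear time-invariant systems, Theorem~\ref{thm:upper} replaces $L$ by $\ln L$ in the settling time and removes it from the rate and the gain.

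Burton \cite{Bur78} showed that Krasovskii's theorem needs no bound on the vector field if $V(\phi)$ is bounded above in terms of $|\phi(0)|$ and the $L^2$ norm of $\phi$. We assume only the usual upper bound by the sup norm. Under that bound, \cite[Example 7.4]{BCMW26}, as described in \cite[Section 6]{MWCB26}, shows that convergence may fail to be uniform over unbounded disturbances. Theorem~\ref{thm:sharp} shows that a loss of uniformity occurs already among scalar linear equations with constant coefficients, and gives its exact order there. Our equations share the constants $(b,c)$; we do not claim that they share one functional.

Finally, if $V$ is a UGS LKF as in \cite{MWCB26}, then $G$ is bounded in terms of its UGS gain. Theorem~\ref{thm:sharp}(iii) shows that this hypothesis carries quantitative information even for linear systems: without it, the worst-case gain grows like $\sqrt{\ln n}$.

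Our tools are classical. Lemma~\ref{lem:GT} is the little Grothendieck theorem \cite{Pis12} for vector-valued functions. The functional of Section~\ref{sec:energy} resembles the complete-type functionals of \cite{KhZ03}, with weights supplied by that lemma. Lemma~\ref{lem:hankel} is a local version of the comparison between peak and $H^\infty$ gains by Hankel singular values \cite{BoD87,GCP88}. The lower bounds are inspired by the Wiener--Pitt phenomenon \cite{WiP38}, in which the Fourier transform of a measure fails to control its convolution powers; see \cite{Nik99} for a quantitative theory. Lemma~\ref{lem:poly} gives a finite version, with the control of degree and sparsity that we need. It uses the random signs of Salem and Zygmund \cite{SaZ54}.

\subsection{Example}

Consider a fast first-order lag with delayed feedback,
\begin{equation}\label{eq:lag}
\dot y(t)=\ell\Big(-y(t)+\sum_jF_jy(t-h_j)+v(t)\Big),
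\end{equation}
where $\ell>0$, the finitely many delays lie in $[\theta/2,\theta]$, and
\begin{equation}\label{eq:lagcond}
\sum_j|F_j|\le1,\qquad\sup_{\omega\in\R}\Big|\sum_jF_je^{-i\omega h_j}\Big|\le\rho<1 .
\end{equation}

\begin{proposition}\label{prop:lag}
Under \eqref{eq:lagcond}, the following hold for all $t\ge0$.
\begin{enumerate}[label=(\roman*)]
\item If $v\equiv0$, then $|y(t)|\le\|y_0\|$ and $(1-\rho^2)\int_0^t|y|^2\le(\ell^{-1}+\rho^2\theta)\|y_0\|^2$.
\item For every $v$, $(1-2\rho^2)\int_0^t|y|^2\le(\ell^{-1}+2\rho^2\theta)\|y_0\|^2+2\int_0^t|v|^2$.
\item Let $b>1$ and $\nu:=\ln\big(1+\frac{c\theta}{b-1}\big)$. If $\rho<e^{-\nu/2}$, then \eqref{eq:lag} with $v\equiv0$ has a $(b,c)$-certificate for all $\ell$ above a threshold that depends only on $b,c,\theta,\rho$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $z(t):=\sum_jF_jy(t-h_j)$. If $v\equiv0$, then $y(t)$ is an average of $y(0)$ and of the values of $z$ on $[0,t]$. Induction over intervals of length $\theta/2$ gives $|y(t)|\le\|y_0\|$.

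In general, $\ell^{-1}\frac d{dt}|y|^2\le-|y|^2+|z+v|^2$, so that $\int_0^t|y|^2\le\ell^{-1}\|y_0\|^2+\int_0^t|z+v|^2$. Plancherel's theorem, applied to $y$ cut off outside $[-\theta,t]$, gives $\int_0^t|z|^2\le\rho^2(\theta\|y_0\|^2+\int_0^t|y|^2)$. This proves (i) and (ii).

The condition in (iii) reads $1+c\theta\rho^2/(1-\rho^2)<b$. Thus (i) implies \eqref{eq:int} for large $\ell$.
\end{proof}

These systems have common constants $(b,c)$ and unbounded vector fields. By Theorem~\ref{thm:upper}, they settle in time $O(\ln\ell)$, whatever the number of delays. In Section~\ref{sec:lower} we choose the $F_j$ so that they need this long.

\section{Decay of the energy}\label{sec:energy}

The first step replaces the sup norm of the initial state by a mean square, at a cost independent of $n$. We include the standard proof, since we need the vector-valued case.

\begin{lemma}[Domination by a measure]\label{lem:GT}
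Let $S$ be a bounded linear operator from $\X$ to a real Hilbert space. There is a probability measure $\mu$ on $[-\theta,0]$ such that
\[
\|S\phi\|^2\le\frac\pi2\|S\|^2\int|\phi(s)|^2d\mu(s)\qquad\forall\phi\in\X .
\]
\end{lemma}

\begin{proof}
Let $g_1,g_2,\dots$ be independent standard Gaussian variables. In suitable orthonormal coordinates, a centered Gaussian vector $Z\in\R^n$ has the law of $(\sigma_jg_j)_j$ with $\sigma_j\ge0$. Taking expectations in $\sum\sigma_j^2|g_j|\le(\sum\sigma_j^2)^{1/2}(\sum\sigma_j^2g_j^2)^{1/2}$ gives $(\E|Z|^2)^{1/2}\le\sqrt{\pi/2}\,\E|Z|$.

Take finitely many $\phi_i\in\X$, and put $a:=\max_s(\sum_i|\phi_i(s)|^2)^{1/2}$. By the Riesz theorem, there are a positive measure $\mu_0$ and $k_i\in L^1(\mu_0,\R^n)$ with $\langle S\phi,S\phi_i\rangle=\int k_i^\top\phi\,d\mu_0$ for all $\phi$. The functional with density $k$ has norm $\int|k|\,d\mu_0$. Hence
\begin{align*}
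\sum_i\|S\phi_i\|^2&\le a\int\Big(\sum_i|k_i|^2\Big)^{1/2}d\mu_0
\le a\sqrt{\frac\pi2}\;\E\int\Big|\sum_ig_ik_i\Big|\,d\mu_0\\
&\le a\sqrt{\frac\pi2}\,\|S\|\;\E\Big\|\sum_ig_iS\phi_i\Big\|
\le a\sqrt{\frac\pi2}\,\|S\|\Big(\sum_i\|S\phi_i\|^2\Big)^{1/2}.
\end{align*}
So every function $s\mapsto\sum_i\big(\frac\pi2\|S\|^2|\phi_i(s)|^2-\|S\phi_i\|^2\big)$ has a nonnegative maximum. These functions form a convex cone in $C([-\theta,0],\R)$, disjoint from the open cone of strictly negative functions. The Hahn--Banach theorem yields a probability measure $\mu$ for which all of them have a nonnegative integral.
\end{proof}

\begin{proposition}[Uniform energy decay]\label{prop:energy}
If \eqref{eq:sys} has a $(b,c)$-certificate, then $x=x(\cdot,\phi,0)$ satisfies
\[
\int_t^\infty|x|^2\le e^{-\lambda t}\min\Big\{\frac{\|\phi\|^2}\lambda,\ \int_{-\theta}^\infty|x|^2\Big\}\qquad\forall t\ge0 .
\]
\end{proposition}

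\begin{proof}
By \eqref{eq:int}, $Q(\phi):=\int_0^\infty|x|^2\le\frac bc\|\phi\|^2$. Put $\kappa:=\frac{\pi b}{2c}$, so that $\kappa\lambda e^{\lambda\theta}=1$. Lemma~\ref{lem:GT}, applied to the map $\phi\mapsto x\in L^2((0,\infty),\R^n)$, gives a probability measure $\mu$ with $Q(\phi)\le\kappa\int|\phi|^2d\mu$ for all $\phi$. Define
\[
R(\phi):=\kappa\lambda\int\!\!\int_s^0e^{\lambda(r-s)}|\phi(r)|^2\,dr\,d\mu(s),\qquad W:=Q+R.
\]
Along the solution, $\frac d{dt}Q(x_t)=-|x(t)|^2$ and
\begin{align*}
\frac d{dt}R(x_t)&=\kappa\lambda|x(t)|^2\int e^{-\lambda s}d\mu(s)-\kappa\lambda\int|x(t+s)|^2d\mu(s)-\lambda R(x_t)\\
&\le|x(t)|^2-\lambda Q(x_t)-\lambda R(x_t).
\end{align*}
Thus $\int_t^\infty|x|^2\le W(x_t)\le e^{-\lambda t}W(\phi)$. The first bound follows from
\[
W(\phi)\le\kappa\|\phi\|^2+\kappa(e^{\lambda\theta}-1)\|\phi\|^2=\|\phi\|^2/\lambda,
\]
and the second from $R(\phi)\le\int_{-\theta}^0|\phi|^2$.
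\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

For discrete delays, the following lemma takes the place of a bound on $\dot x$.

\begin{lemma}[Kernels of finite order]\label{lem:hankel}
Let $g\in L^1(\R,\R^n)$. Suppose that, on a bounded open interval $J$, all components of $g$ solve the same homogeneous linear differential equation of order $d$ with constant coefficients. Then $\int_J|g|\le2d\sup_\omega|\hat g(\omega)|$.
\end{lemma}

\begin{proof}
Write $J=(r_0,r_0+2l)$, and define $\Gamma:L^2(0,l)\to L^2((0,l),\R^n)$ by
\[
(\Gamma f)(s):=\int_0^lg(r_0+s+s')f(s')\,ds' .
\]
Plancherel's theorem gives $\|\Gamma\|\le\sup|\hat g|$. If $\zeta_0,\dots,\zeta_{d-1}$ are the scalar solutions of the equation with $\zeta_i^{(j)}(0)=\delta_{ij}$, then $g(r_0+s+s')=\sum_{i<d}g^{(i)}(r_0+s)\zeta_i(s')$. So $\Gamma$ has rank at most $d$, and its singular functions are continuous. Its singular value decomposition $g(r_0+s+s')=\sum_i\sigma_iv_i(s)w_i(s')$ therefore holds at every point of $(0,l)^2$. Taking $s'=s$ and using the Cauchy--Schwarz inequality,
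\[
\frac12\int_J|g|=\int_0^l|g(r_0+2s)|\,ds\le\sum_i\sigma_i\le d\,\|\Gamma\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Item (i) is contained in Proposition~\ref{prop:energy}. Let $x=x(\cdot,\phi,0)$. By \eqref{eq:int}, $|x(t)|\le\sqrt b\,\|\phi\|$ for all $t\ge-\theta$.

\underline{Proof of (ii).} Lemma~\ref{lem:GT} with $S=A$ and Fubini's theorem give $\int_t^\infty|\dot x|^2\le\frac\pi2L^2\int_{t-\theta}^\infty|x|^2$. Hence, for $t\ge\theta$,
\[
|x(t)|^2=-2\int_t^\infty x^\top\dot x\le\sqrt{2\pi}\,L\int_{t-\theta}^\infty|x|^2\le\frac{3L}\lambda e^{-\lambda(t-\theta)}\|\phi\|^2 .
\]

\underline{Proof of (iii).} Fix $\tau\ge0$. We construct a convolution kernel that reproduces solutions and has a small Fourier transform. By \eqref{eq:cauchy} and Fubini's theorem, every continuous $y:\R\to\mathbb C^n$ satisfies
\begin{equation}\label{eq:repro}
\frac1\theta\int_\tau^{\tau+\theta}x(s,y_{t-s},0)\,ds=\int_\R K(r)y(t-r)\,dr,
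\end{equation}
where
\[
K(r):=a_0(r)X(r)+\sum_{j=1}^ma_j(r)X(r-h_j)A_j .
\]
Here $\theta a_0$ is the indicator function of $[\tau,\tau+\theta]$, and $\theta a_j(r)$ is the length of $[\tau,\tau+\theta]\cap[r-h_j,r]$. The kernel $K$ vanishes outside $[\tau,\tau+2\theta]$.

Take $t=0$ and $y(s)=e^{i\omega s}v$ with $|v|=1$, so that $y_{-s}=e^{-i\omega s}y_0$. The Cauchy--Schwarz inequality and item (i), applied to the real and imaginary parts of $y_0$, give
\begin{equation}\label{eq:Khat}
|\hat K(\omega)|^2\le\frac2{\lambda\theta}e^{-\lambda\tau}\qquad\forall\omega\in\R .
\end{equation}
Now take $t=\tau+\theta$ and $y=x$ on $[-\theta,\infty)$. The left side of \eqref{eq:repro} equals $x(\tau+\theta)$, and so
\begin{equation}\label{eq:KL1}
|x(\tau+\theta)|\le\sqrt b\,\|\phi\|\sup_{|w|=1}\int_\R|K(r)^\top w|\,dr .
\end{equation}

Let $\Sigma:=\{\sum_js_jh_j:\ s_j\in\N_0\}$, let $\Delta$ be the characteristic polynomial of $A_0$, and write $\partial=d/dr$. We claim that, for every $i\in\N_0$, $X$ is smooth and $\Delta(\partial)^iX=0$ on $(-\infty,ih)\setminus\Sigma$. This is clear for $i=0$. On $(-\infty,(i+1)h)\setminus\Sigma$ we have $(\partial-A_0)X=\sum_jA_jX(\cdot-h_j)$. By induction, the right side is smooth and annihilated by $\Delta(\partial)^i$. Applying the adjugate of $\partial-A_0$ proves the claim for $i+1$.

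Put $k:=\lfloor(\tau+2\theta)/h\rfloor$. The set $\Sigma$ has at most $\binom{m+k}m$ points in $[0,\tau+2\theta]$. Together with the break points of $a_0,\dots,a_m$, they cut $[\tau,\tau+2\theta]$ into at most $\binom{m+k}m+2m+2$ intervals. On each of them the $a_j$ are affine, so $\Delta(\partial)^{k+2}K=0$. Lemma~\ref{lem:hankel} with $d=n(k+2)$, \eqref{eq:Khat} and \eqref{eq:KL1} yield
\[
|x(\tau+\theta)|\le2n(k+2)\left[\binom{m+k}m+2m+2\right]\sqrt{\frac{2b}{\lambda\theta}}\;e^{-\lambda\tau/2}\|\phi\| .
\]
With $q:=e^{-\lambda h/8}$, the binomial theorem gives $\binom{m+k}m\le(1-q)^{-m}q^{-k}$. Both $q^{-k}$ and $k+2$ are at most $e^{\lambda\tau/8}$ times a constant depending only on $\lambda,h,\theta$. This proves (iii) for $t\ge\theta$. For $t\le\theta$, it follows from $|x(t)|\le\sqrt b\,\|\phi\|$ after enlarging $C$.

\underline{Proof of (iv).} For a unit vector $w$, let $g_w(t):=|B^\top X(t)^\top w|$. By \eqref{eq:voc}, $G\le\sup_w\int_0^\infty g_w$. Inequality \eqref{eq:int} with $\phi=0$ says that $u\mapsto w^\top x(t,0,u)$ has norm at most $1$ on $L^2(0,t)$. Therefore $\int_0^\infty g_w^2\le1$, and summing over an orthonormal basis gives $\int_0^\infty|XB|_F^2\le n$.

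Apply the second bound of Proposition~\ref{prop:energy} to each column of $X(\theta+\cdot)B$ and add the results. This gives $\int_{\theta+t}^\infty|XB|_F^2\le ne^{-\lambda t}$. With $t_0:=\theta+\lambda^{-1}\ln n$, we get $\int_{t_0+s}^\infty g_w^2\le e^{-\lambda s}$ for $s\ge0$. By Fubini's theorem,
\[
\int_0^\infty g_w(t_0+s)^2e^{\lambda s/2}ds\le1+\int_0^\infty\frac\lambda2e^{\lambda s/2}e^{-\lambda s}ds=2 .
\]
The Cauchy--Schwarz inequality now gives $\int_0^{t_0}g_w\le\sqrt{t_0}$ and $\int_{t_0}^\infty g_w\le2/\sqrt\lambda$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:lower}

All upper bounds follow from Theorem~\ref{thm:upper}. The lower bounds use delays whose sums rarely coincide. For $D,r\in\N$, let
\[
\mathcal S(D,r):=\Big\{\bs\in\N_0^{Dr}:\ \sum_js_j\le r\Big\},\qquad H_D:=1+\ln(D+1).
\]
Then $\#\mathcal S(D,r)=\binom{(D+1)r}r\le e^{H_Dr}$. If $\bq$ is uniformly distributed on $\{1,\dots,N\}^{Dr}$, then
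\begin{equation}\label{eq:collision}
\Pr(\bs\cdot\bq=\bs'\cdot\bq)\le1/N\qquad\text{for }\bs\ne\bs',
\end{equation}
as one sees by fixing all entries of $\bq$ except one at which $\bs$ and $\bs'$ differ.

\subsection{Lower bounds on the settling time}

\begin{lemma}[Small polynomials with large powers]\label{lem:poly}
For every $\nu>0$ there are $\rho<e^{-\nu/2}$ and $H(\nu)\in(0,8\nu]$ with the following property. For all large $k$ there are an integer $N$ with $\ln N=(H(\nu)+o(1))k$ and a real polynomial $P$ of degree at most $N$, with $O(k)$ nonzero coefficients, such that
\[
\|P\|_1\le1,\qquad\|P\|_\infty\le\rho,\qquad\|P^k\|_1\ge0.9 .
\]
Moreover, $H(\nu)/\nu\to1$ as $\nu\to\infty$.
\end{lemma}

\begin{proof}
Let $\eta\in(0,1]$ and $D\in\N$, to be chosen at the end. Put $r:=\lceil\eta k+k^{2/3}\rceil$, $M:=Dr$, $\mathcal S:=\mathcal S(D,r)$ and $N:=\lceil20e^{H_Dr}\rceil$. We look for $P$ in the form
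\[
P=1-\eta+\eta Z,\qquad Z(z):=\frac1M\sum_{j=1}^M\eps_jz^{q_j},
\]
with $\eps_j=\pm1$ and $q_j\in\{1,\dots,N\}$. Then $\|P\|_1\le1$, there are at most $M+1=O(k)$ terms, and $\ln N=(\eta H_D+o(1))k$.

\emph{Choice of the exponents.} Consider $k$ independent trials, each of which is void with probability $1-\eta$ and has outcome $j\in\{1,\dots,M\}$ with probability $\eta/M$. Let $\mathsf p$ be the law of the vector $\bs\in\N_0^M$ that counts the outcomes. Then
\[
P(z)^k=\sum_\bs\mathsf p(\bs)\Big(\prod_j\eps_j^{s_j}\Big)z^{\bs\cdot\bq}.
\]
Chebyshev's inequality gives $\mathsf p(\mathcal S^c)\le k^{-1/3}$. Call $\bs\in\mathcal S$ \emph{isolated} if $\bs\cdot\bq\ne\bs'\cdot\bq$ for all other $\bs'\in\mathcal S$. By \eqref{eq:collision}, for random $\bq$ the non-isolated elements of $\mathcal S$ have expected $\mathsf p$-mass at most $\#\mathcal S/N\le1/20$. Fix $\bq$ for which this mass is at most $1/20$. The term of an isolated element can be cancelled only by terms from $\mathcal S^c$. So, for every choice of signs and all large $k$,
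\[
\|P^k\|_1\ge1-\tfrac1{20}-2k^{-1/3}\ge0.9 .
\]

\emph{Choice of the signs.} Take independent uniform signs. By Hoeffding's inequality, at a given point of the unit circle each of $|\operatorname{Re}Z|$ and $|\operatorname{Im}Z|$ exceeds $\sqrt{6\ln N/M}$ with probability at most $2N^{-3}$. Hence some choice of signs gives $|Z|\le\sqrt{12\ln N/M}$ at all roots of unity of order dividing $N^2$. Since $|Z'|\le N$ on the circle, for large $k$ we obtain
\[
\|Z\|_\infty\le\sqrt{\frac{12\ln N}M}+\frac\pi N\le\delta_D:=4\sqrt{\frac{H_D}D}.
\]
Thus $\|P\|_\infty\le\rho:=1-\eta+\eta\delta_D$, and we set $H(\nu):=\eta H_D$.

\emph{Choice of $\eta$ and $D$.} If $\nu\le\ln4$, take $D=500$ and $\eta=2(1-e^{-\nu/2})\le\min\{1,\nu\}$. Then $H_D<8$ and $\delta_D<1/2$, so $H(\nu)\le8\nu$ and $\rho<1-\eta/2=e^{-\nu/2}$. If $\nu>\ln4$, take $\eta=1$ and $D=\lceil100\nu e^\nu\rceil$. Then $\nu\le H_D\le\nu+\ln\nu+6\le6\nu$, and $\rho^2=16H_D/D\le0.96\,e^{-\nu}$.
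\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i) and (ii)]
Let $\nu$ be as in Proposition~\ref{prop:lag}(iii). For large $k$, let $P(z)=\sum_{j=0}^Na_jz^j$ be given by Lemma~\ref{lem:poly}. Set
\[
\delta:=\frac\theta{4kN},\qquad w:=\frac\delta{2k},\qquad\ell:=\frac{\ln(20k)}w,\qquad h_j:=\theta-j\delta,
\]
and consider the scalar equation
\begin{equation}\label{eq:scalar}
\dot x(t)=-\ell x(t)+\ell\sum_{j=0}^Na_jx(t-h_j).
\end{equation}
It satisfies \eqref{eq:lagcond}. For large $k$, it has a $(b,c)$-certificate by Proposition~\ref{prop:lag}(iii), it has $O(k)$ discrete delays in $[h,\theta]$, and
\begin{equation}\label{eq:size}
\|A\|\le2\ell,\qquad\ln(2\ell)=(H(\nu)+o(1))k .
\end{equation}

We show that its settling time is at least $k\theta$. For integers $0\le i\le k$ and $0\le q\le(k-i)N$, put
\[
t_{i,q}:=i\theta-\tfrac\theta2+q\delta,\qquad J_{i,q}:=[t_{i,q}-(k-i)w,\ t_{i,q}].
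\]
Let $z_{0,q}\in\{-1,1\}$ be the sign of the coefficient of $z^q$ in $P^k$, with an arbitrary choice if it vanishes. Define $z_{i,q}:=\sum_ja_jz_{i-1,q+j}$. Then $|z_{i,q}|\le1$ and $z_{k,0}=\|P^k\|_1$. The intervals $J_{0,q}$ are disjoint and lie in $[-\theta,0]$, so there is $\phi$ with $\|\phi\|=1$ and $\phi=z_{0,q}$ on each $J_{0,q}$. The corresponding solution satisfies $|x|\le1$ by Proposition~\ref{prop:lag}(i). We claim that
\begin{equation}\label{eq:track}
|x(t)-z_{i,q}|\le2i\,e^{-\ell w}\qquad\forall t\in J_{i,q}.
\end{equation}
This holds for $i=0$. If $i\ge1$, $t\in J_{i,q}$ and $s\in[t-w,t]$, then $s>0$ and $s-h_j\in J_{i-1,q+j}$. So the claim follows by induction from
\[
x(t)-z_{i,q}=e^{-\ell w}\big(x(t-w)-z_{i,q}\big)+\int_{t-w}^t\ell e^{-\ell(t-s)}\sum_ja_j\big(x(s-h_j)-z_{i-1,q+j}\big)ds .
\]
For $i=k$, \eqref{eq:track} gives $x(k\theta-\theta/2)\ge0.9-0.1>1/2$. Hence $T\ge k\theta$. The same holds in dimension $n$, with $F_j=a_jI$ in Proposition~\ref{prop:lag}.

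To prove (ii), take $k=\lfloor c_0\min\{m,\ln L\}\rfloor$, with $c_0>0$ so small that \eqref{eq:scalar} has at most $m$ delays and $2\ell\le L$.

To prove (i), take the largest $k$ with $2\ell\le L$. By \eqref{eq:size},
\[
\liminf_{L\to\infty}\frac{\lambda\,T^*(n,L)}{\ln L}\ge\frac{\lambda\theta}{H(\nu)} .
\]
Since $b\ge2$, \eqref{eq:lambda} gives
\[
e^\nu\le1+\frac{2c\theta}b=1+\pi\lambda\theta e^{\lambda\theta}\le e^{(1+\pi)\lambda\theta}.
\]
Thus $H(\nu)\le8(1+\pi)\lambda\theta\le34\lambda\theta$. Finally, as $c\to\infty$, each of $\lambda\theta$, $\nu$ and $H(\nu)$ is asymptotic to $\ln c$.
\end{proof}

\subsection{Lower bound on the gain}

In the next construction, a bank of oscillators turns the input into pulses that occupy different coordinates at different times. A chain of delayed averages then brings the pulses of $k+1$ consecutive periods to one coordinate at one instant.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(iii)]
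\emph{The system.} Let $D\in\N$ and $\sigma,\eps>0$ be parameters, to be fixed independently of $n$. For large $n$, put
\[
k:=\Big\lfloor\frac{\ln n}{2H_D+2}\Big\rfloor,\quad M:=Dk,\quad\mathcal S:=\mathcal S(D,k),\quad d:=\#\mathcal S,\quad N:=2kd^2+1,\quad\delta:=\frac\theta N .
\]
Then $d+N\le4kd^2\le n$. By \eqref{eq:collision}, there is $\bq\in\{1,\dots,d^2\}^M$ such that $\bs\mapsto\bs\cdot\bq$ is injective on $\mathcal S$. This map takes values in $\{0,\dots,N-1\}$. Set $h_j:=\theta-q_j\delta\in[\theta/2,\theta]$.

The state is $(y,\xi)\in\R^{\mathcal S}\times\R^{n-d}$, and we write its components as superscripts. Let $e_0,e_1,\dots$ be the standard basis of $\R^{n-d}$. Since $N$ is odd, the map that sends $e_0\mapsto e_1\mapsto\dots\mapsto e_{N-1}\mapsto e_0$ and fixes the other basis vectors is a rotation. It therefore equals $e^{\delta\Omega}$ for a real skew-symmetric $\Omega$, and $e^{\theta\Omega}=I$. Define
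\[
(\Pi\xi)^{\bs}:=\xi^{\bs\cdot\bq},\qquad
(U_jy)^{\bs}:=\begin{cases}y^{\bs+\mathbf e_j}&\text{if }\bs+\mathbf e_j\in\mathcal S,\\0&\text{otherwise,}\end{cases}
\]
where $\mathbf e_j$ is the $j$th unit multi-index. These maps have norm at most $1$. Consider
\begin{equation}\label{eq:gainsys}
\begin{aligned}
\dot\xi(t)&=(\Omega-\sigma I)\xi(t)+u(t),\\
\dot y(t)&=\ell\Big(-y(t)+\frac1M\sum_{j=1}^MU_jy(t-h_j)+v(t)\Big),\qquad v:=\frac\eps{\sqrt{k+1}}\,\Pi\xi .
\end{aligned}
\end{equation}
Each $\bs\in\mathcal S$ has at most $k$ nonzero entries. So for complex $y$ and $|z_j|=1$,
\[
\Big|\frac1M\sum_jz_jU_jy\Big|^2\le\frac1M\sum_j|U_jy|^2\le\frac kM|y|^2 .
\]
Hence the $y$-equation satisfies \eqref{eq:lagcond} with $\rho^2=1/D$, provided $D\ge2$.

Extend $v$ by zero to negative times. Let $\mathcal E$ be the convolution with the exponential density of rate $\ell$, and let $\mathcal My:=\frac1M\sum_jU_jy(\cdot-h_j)$. These operators commute, and $\mathcal M^{k+1}=0$. The response to $v$ from the zero history solves $\tilde y=\mathcal E(\mathcal M\tilde y+v)$, and so
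\begin{equation}\label{eq:neumann}
\tilde y=\sum_{i=0}^k\mathcal E^{i+1}\mathcal M^iv .
\end{equation}

\emph{Existence of a certificate.} Fix $t\ge0$. Let $r$ be the norm of the initial state of \eqref{eq:gainsys}, and let $R^2:=\int_0^t|u|^2$. From $\frac d{dt}|\xi|^2\le-\sigma|\xi|^2+|u|^2/\sigma$ and Proposition~\ref{prop:lag}(ii),
\begin{gather}
|\xi(t)|^2+\sigma\int_0^t|\xi|^2\le r^2+\frac{R^2}\sigma,\label{eq:g1}\\
\Big(1-\frac2D\Big)\int_0^t|y|^2\le\Big(\frac1\ell+\frac{2\theta}D\Big)r^2+2\eps^2\int_0^t|\xi|^2 .\label{eq:g2}
\end{gather}
It remains to bound $|y(t)|$. By Proposition~\ref{prop:lag}(i), $|y(t)|\le r+|\tilde y(t)|$. By \eqref{eq:neumann},
\[
|\tilde y(t)|\le\E\sum_{i=0}^k|v(t-\tau_i)| .
\]
Here $\tau_0$ is exponential of rate $\ell$, and each increment $\tau_i-\tau_{i-1}$ is the sum of such a variable and of a uniformly chosen delay $h_j$, all these variables being independent.

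Let $f(s):=e^{-\sigma s}$ for $s\ge0$ and $f(s):=0$ for $s<0$, and put $g:=\E\sum_{i=0}^kf(\cdot-\tau_i)$. Since $|\xi|\le rf+f*|u|$ on $[0,\infty)$,
\[
|\tilde y(t)|\le\frac\eps{\sqrt{k+1}}\big(r\,g(t)+(g*|u|)(t)\big).
\]
The $\tau_i$ are at least $\theta/2$ apart, so $g\le(1-e^{-\sigma\theta/2})^{-1}$. Also $\int g=(k+1)/\sigma$. For large $\sigma$ we thus have $g\le2$ and $\int g^2\le k+1$, and therefore
\begin{equation}\label{eq:g3}
|y(t)|\le(1+2\eps)r+\eps R .
\end{equation}
By \eqref{eq:g1}--\eqref{eq:g3}, the left side of \eqref{eq:int} is at most $(2+o(1))r^2+o(1)R^2$ as $\sigma,D,\ell\to\infty$ and $\eps\to0$, uniformly in $k$ and $t$. Since $b>2$, we can fix $\sigma,D,\eps$ and $\ell_0$, depending only on $b,c,\theta$, such that \eqref{eq:gainsys} has a $(b,c)$-certificate whenever $k\ge1$ and $\ell\ge\ell_0$.

\emph{The gain.} Start from the zero state and apply $u(t)=e^{t\Omega}e_0$. Then $\|u\|=1$ and $\xi(t)=\sigma^{-1}(1-e^{-\sigma t})e^{t\Omega}e_0$. Let $t^*:=(k+1)\theta$ and $0\le i\le k$. The component of index $\bs=\mathbf 0$ of $(\mathcal M^i\Pi\xi)(t^*)$ is an average of the numbers
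\[
\xi^{a}\big((k+1-i)\theta+a\delta\big),\qquad a=q_{j_1}+\dots+q_{j_i}.
\]
Each of them is at least $\sigma^{-1}(1-e^{-\sigma\theta})$, because $e^{\theta\Omega}=I$ and $e^{a\delta\Omega}e_0=e_a$. The functions $\mathcal M^iv$ are bounded, continuous and independent of $\ell$, so $\mathcal E^{i+1}\mathcal M^iv\to\mathcal M^iv$ pointwise as $\ell\to\infty$. By \eqref{eq:neumann},
\[
G^*(n)\ge\lim_{\ell\to\infty}y^{\mathbf 0}(t^*)\ge\frac{\eps(1-e^{-\sigma\theta})}\sigma\sqrt{k+1}.
\]
Since $k+1\ge\ln n/(2H_D+2)$, the proof is complete.
\end{proof}

\section{Extensions}\label{sec:ext}

We now allow the general comparison functions of \cite{MWCB26}. An \emph{LKF candidate} is a continuous $V:\X\to[0,\infty)$ satisfying $\psi_1(|\phi(0)|)\le V(\phi)\le\psi_2(\|\phi\|)$ for some $\psi_1,\psi_2\in\Kinf$.

\subsection{Krasovskii's criterion with unbounded inputs}

For the transient of a linear system, quadratic comparison functions are no restriction.

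\begin{proposition}[From general to quadratic bounds]\label{prop:general}
Let $B=0$. Let $V$ be an LKF candidate with $\dot V_0(\phi)\le-\alpha(|\phi(0)|)$ for all $\phi$, where $\alpha$ is continuous and positive definite. Set
\[
K:=\psi_1^{-1}(\psi_2(1)),\qquad\tau:=\frac{4K^2\psi_2(1)}{\min_{[1/2,K]}\alpha}.
\]
Then \eqref{eq:sys} has a $(b,c)$-certificate with $b=2K^2$ and $c=1/(5(\theta+\tau))$.
\end{proposition}

\begin{proof}
Let $\|\phi\|\le1$ and $x=x(\cdot,\phi,0)$. Then $|x|\le K$ and $\int_0^\infty\alpha(|x|)\le\psi_2(1)$. The set of $t\ge0$ with $|x(t)|\ge1/2$ thus has measure at most $\tau/(4K^2)$, and so $\int_0^\tau|x|^2\le\tau/2$. Lemma~\ref{lem:GT} and time invariance give a probability measure $\mu$ with
\[
\int_t^{t+\tau}|x|^2\le\frac{\pi\tau}4\int|x(t+s)|^2d\mu(s)\qquad\forall t\ge0 .
\]
Integrating over $t\in[0,t_1]$, where $t_1>\tau$, yields $\int_\tau^{t_1}|x|^2\le\frac\pi4\int_{-\theta}^{t_1}|x|^2$. Hence $(1-\frac\pi4)\int_{-\theta}^{t_1}|x|^2\le(\theta+\tau)K^2$. Since $1-\frac\pi4>\frac15$, \eqref{eq:int} follows.
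\end{proof}

The next statement has the Lyapunov hypothesis of the extension of Krasovskii's theorem in \cite[Section 6]{MWCB26}. For a linear structure and slowly switching inputs, it gives one estimate for all input magnitudes.

\begin{corollary}[Uniformity in the input values]
Consider
\[
\dot x(t)=A_0(u(t))x(t)+\sum_{j=1}^mA_j(u(t))x(t-h_j),\qquad h_j\in[h,\theta],
\]
with continuous matrix functions $A_j$ of arbitrary growth. Let $V$ be an LKF candidate with $\dot V_u(\phi)\le-\alpha(|\phi(0)|)$ for all $\phi$ and $u$, where $\alpha$ is continuous and positive definite. Then there is $T_d>0$, depending only on $\psi_1,\psi_2,\alpha,n,m,h,\theta$, such that
\[
\|x_t(\phi,u)\|\le2\,\psi_1^{-1}(\psi_2(1))\,2^{-t/(2T_d)}\|\phi\|\qquad\forall t\ge0
\]
for every piecewise constant $u$ whose intervals of constancy have length at least $T_d$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:general} and Theorem~\ref{thm:upper}(iii), the settling times for all constant inputs are smaller than some $T_d$ with the stated dependence. Cut each interval of constancy into pieces of length between $T_d$ and $2T_d$. The norm of the state is at least halved across each piece, and within a piece it grows at most by the factor $\psi_1^{-1}(\psi_2(1))$. At time $t$, at least $t/(2T_d)-1$ pieces have been completed.
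\end{proof}

\subsection{Nonlinear monotone systems}

Consider $\dot x(t)=f(x_t,u(t))$, where $f:\X\times\R^p\to\R^n$ is continuous, Lipschitz in its first argument on bounded sets, and $f(0,0)=0$. The system is \emph{monotone} \cite{AnS03} if $\phi\le\phi'$ and $u\le u'$ imply $x(t,\phi,u)\le x(t,\phi',u')$ as long as both solutions exist, all inequalities being componentwise. Comparison with constant inputs was used to study ISS of monotone systems in \cite{MKK19}. Here we apply it to all time shifts of a solution at once.

\begin{theorem}[ISS of monotone systems]
Let the system be monotone. Let $V$ be an LKF candidate with $\dot V_u(\phi)\le-\alpha(|\phi(0)|)+\chi(\|u\|)$ for all $\phi$ and $u$, where $\alpha,\chi\in\Kinf$. Then there are $\beta\in\KL$ and $\gamma\in\Kinf$, depending only on $\psi_1,\psi_2,\alpha,\chi,n,p,\theta$, such that for all $\phi$ and all bounded $u$,
\[
\|x_t(\phi,u)\|\le\beta(\|\phi\|,t)+\gamma(\|u\|)\qquad\forall t\ge0 .
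\]
\end{theorem}

\begin{proof}
Let $r>0$, $\|\phi\|\le r$ and $\|u\|\le R$. The dissipation inequality gives
\[
\|x_t\|\le\Phi(r,R,t):=\psi_1^{-1}\big(\psi_2(r)+t\chi(R)\big),
\]
so the solution exists for all $t\ge0$. Put $r':=\Phi(r,R,\theta)$. Let $z^\pm$ be the solutions whose initial states have all components equal to $\pm r'$ and whose inputs have all components equal to $\pm R$. For each $s\in[0,\theta]$, monotonicity and time invariance give $z^-(t)\le x(t+s)\le z^+(t)$ for all $t\ge0$. Hence $\|x_{t+\theta}\|\le|z^+(t)|+|z^-(t)|$. Integrating the dissipation inequality along $z^+$ and $z^-$, we obtain
\[
\int_0^{t_1}\alpha\big(\tfrac12\|x_{t+\theta}\|\big)dt\le2\psi_2(\sqrt n\,r')+2t_1\chi(\sqrt p\,R)\qquad\forall t_1\ge0.
\]
Given $\eps>0$, set $\tau(\eps,r,R):=\theta+2\psi_2(\sqrt n\,r')/\eps$, which is nondecreasing in $R$. Then
\begin{equation}\label{eq:ulim}
\alpha\big(\tfrac12\|x_t\|\big)\le\eps+2\chi(\sqrt p\,R)\qquad\text{for some }t\in[\theta,\tau(\eps,r,R)].
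\end{equation}
With $R=\|u\|$, this gives the uniform limit property (ULIM) of \cite[Section 4.1]{MWCB26}, with a gain and a time that depend only on the listed data.

Let $\sigma(s)$ be the supremum of $\|x_t\|$ over $t\ge0$, $\|\phi\|\le s$, $\|u\|\le s$, and all monotone systems with these data. Suppose that $r\ge s$ and $4\chi(\sqrt p\,s)\le\alpha(r/2)$, and put $\eps:=\alpha(r/2)/2$. By \eqref{eq:ulim}, the solution keeps returning to the ball of radius $r$, after times between $\theta$ and $\tau(\eps,r,s)$. Thus
\[
\sigma(s)\le\Phi\big(r,s,\tau(\eps,r,s)\big).
\]
Taking $r$ large shows that $\sigma(s)$ is finite. Letting $s\to0$ and then $r\to0$ shows that $\sigma(0^+)=0$. So the nondecreasing function $\sigma$ has a $\Kinf$ majorant, and the bound $\|x_t\|\le\sigma(\|\phi\|)+\sigma(\|u\|)$ gives UGS.

ULIM and UGS together imply ISS, by the superposition theorem of \cite{MiW18} in the form \cite[Section 4.1]{MWCB26}. In the proof given there, $\gamma$ is built from the UGS bounds and the ULIM gain. The function $\beta$ majorizes a supremum over solutions, which is controlled by the UGS bounds and the ULIM time alone. Taking that supremum also over all systems with the same data gives the stated dependence.
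\end{proof}

\section{Conclusion and perspectives}

For linear time-invariant delay systems, a pointwise LKF with quadratic comparison functions certifies a decay rate by itself. When the ratio of its sandwich bounds exceeds $2$, it certifies neither the settling time nor the gain. In the worst case, the first grows like $\ln L$, or like $\min\{m,\ln L\}$ for $m$ discrete delays bounded away from zero in a fixed dimension. The second grows like $\sqrt{\ln n}$. For monotone systems of given dimensions, linear or not, a pointwise LKF in dissipative form determines the whole ISS estimate.

We have identified the constant in front of $\ln L$ only up to an absolute factor, and exactly in the limit $c\to\infty$. We do not know whether the factor $n$ in Theorem~\ref{thm:upper}(iii) is needed, nor whether the gain remains unbounded in $n$ when $b\le2$.

\end{document}
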